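# Curvature as a Fictitious Actuator in Nonlinear Disturbance-Feedback MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent robust model predictive control (MPC) scheme obtains recursive feasibility by optimizing the trajectory along which it linearizes, without tying that trajectory to the measured state. We ask which feedback law its exact minimizers implement near the equilibrium. We assume a controllable linearization, a constant disturbance matrix and a strictly invariant terminal set. Under nondegeneracy conditions, the law is, to first order, linear-quadratic control of a plant with an additional cost-free input that does not exist. For nondegenerate odd plants with matched nonlinearity, such as the inverted pendulum, the applied input is exactly zero near the equilibrium, for all weights and horizons. For exponentially unstable plants with a generic leading nonlinearity of odd degree, the closed loop with Riccati terminal cost is unstable for all long horizons and large input weights. The input-to-state stability (ISS) claimed for the scheme therefore fails. A sufficiently large penalty of fourth order in the linearization offset restores ISS on the unchanged feasible set, and no penalty of higher order does so for all plants.

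## I. Introduction

Robots that operate close to safety limits need controllers that account for both disturbances and nonlinearity. Disturbance-feedback MPC [2], also known as system level synthesis [3], optimizes a feedback policy together with the reachable sets it produces. Its nonlinear extensions [4], [5] linearize along an optimized nominal trajectory that starts at the measured state, and treat the linearization error as a further disturbance.

Leeman, Köhler and Zeilinger [1] make this approach recursively feasible by releasing the initial nominal state. An offset $\psi$, propagated with the linearized dynamics, connects the nominal trajectory to the measurement, and the cost is evaluated on their sum. The optimizer thus chooses both the inputs and the tangent model that judges them.

Related schemes restrict this freedom. In [6], the linearization is fixed during each optimization, a worst-case cost is minimized, and practical stability is obtained. Tube MPC with a free initial state evaluates the cost on the nominal trajectory [7], [8]. In [9], the initial mismatch is penalized by an incremental Lyapunov function. An optimized additive offset appears explicitly in the linear scheme [10], whereas we will find it hidden in [1].

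For standard nonlinear MPC, the local picture is well understood. The law agrees to first order with that of the linearized problem (see, e.g., [11]), and stability survives small model errors that vanish at the origin [12]. The counterexamples in [13] attribute instability to poor stationary points. Here, instability is caused by global optimality and occurs for arbitrarily weak nonlinearities.

**Contribution:** We determine what the optimizer does with its choice of linearization.

- We identify the first-order control law of nondegenerate plants (Thm. 1). It depends on the shape of the leading nonlinear term, but not on its magnitude.
- For nondegenerate plants with matched nonlinearity, the input vanishes near the origin if the plant is odd, and has only one sign if there is a single input (Thm. 2). For unmatched nonlinearities, we give generic algebraic conditions for instability under expensive control (Thm. 3).
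- We show that the offset must be priced at fourth order (Thm. 4). Such a penalty gives ISS with no assumption beyond strict terminal invariance, while every penalty of higher order fails on a scalar plant.

These results contradict [1, Thm. 2]. They do not contradict the recursive feasibility and constraint satisfaction in [1, Thm. 1]. They also do not concern the rocket experiments in [1], which fix $\psi=0$ and use a regularized real-time iteration.

**Notation:** Stacked vectors and matrices are written $(a,b)$. The Euclidean norm is $\|\cdot\|$, the unit ball of $\|\cdot\|_\infty$ is $\mathcal B$, and $\oplus$ is the Minkowski sum. The Jacobian of $f$ is $Df$, and $B^\dagger$ is a left inverse of $B$. Symbols without a time index denote whole sequences. An eigenvalue $\lambda$ is *unstable* if $|\lambda|>1$.

## II. Problem Setup

Consider
$$x(t+1)=f(x(t),u(t))+Ew(t),\qquad w(t)\in\mathcal B, \tag{1}$$
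with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f\in C^2$, $f(0)=0$ and $E$ invertible. The pair $y=(x,u)$ must remain in a compact polytope $\mathcal C$ with $0\in\operatorname{int}\mathcal C$. We write $[A,B]=Df(0)$ and assume that $(A,B)$ is controllable and $B$ has full column rank.

Let $\mu\ge0$, $\mu\neq0$, satisfy
$$|f(y)-f(\zeta)-Df(\zeta)(y-\zeta)|_i\le\mu_i\|y-\zeta\|_\infty^2,\qquad y,\zeta\in\mathcal C. \tag{2}$$
As in [1, Rem. 1], set $\varepsilon_i=\|e_i^\top E\|_1>0$, $\sigma_i(\tau)=\mu_i\tau^2+\varepsilon_i$ and $\Sigma(\tau)=\operatorname{diag}\sigma(\tau)$. The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

**Assumption 1.** The matrix $A_{\rm cl}=A+BK_{\rm f}$ is Schur, and $A_{\rm cl}^\top PA_{\rm cl}-P+Q+K_{\rm f}^\top RK_{\rm f}\preceq0$. The polytope $\mathcal X_{\rm f}$ contains the origin in its interior, and $\mathcal X_{\rm f}\times K_{\rm f}\mathcal X_{\rm f}\subseteq\mathcal C$. For some $\vartheta\in(0,1)$,
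$$A_{\rm cl}\mathcal X_{\rm f}\oplus\Sigma(\tau_{\rm f})\mathcal B\subseteq\vartheta\mathcal X_{\rm f},\qquad \tau_{\rm f}=\max_{x\in\mathcal X_{\rm f}}\|(x,K_{\rm f}x)\|_\infty .$$

These are the terminal conditions of [1] with strict invariance, and they are assumed throughout. For any stabilizing $K_{\rm f}$, a small multiple of a contractive polytope is a suitable terminal set once $E$ is small.

A *plan* of horizon $T\ge1$ consists of nominal points $\zeta_k=(z_k,v_k)$, offsets $\psi_k=(\psi_k^{\rm x},\psi_k^{\rm u})$, responses $\Phi_{k,j}=(\Phi^{\rm x}_{k,j},\Phi^{\rm u}_{k,j})$ and radii $\tau_k\ge0$. At $k=T$, only state components are present. Its *prediction* and its tube are
$$\hat y_k=(\hat x_k,\hat u_k)=\zeta_k+\psi_k,\qquad \mathcal R_k=\psi_k\oplus\bigoplus_{j<k}\Phi_{k,j}\mathcal B .$$
The problem [1, (22)] minimizes $J=\sum_{k<T}\ell(\hat y_k)+\hat x_T^\top P\hat x_T$ subject to, for $0\le j<k<T$ where applicable,
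$$z_{k+1}=f(\zeta_k),\quad \zeta_k\in\mathcal C,\quad z_T=0, \tag{3a}$$
$$\psi^{\rm x}_0=x-z_0,\quad \psi^{\rm x}_{k+1}=Df(\zeta_k)\psi_k, \tag{3b}$$
$$\Phi^{\rm x}_{k+1,k}=\Sigma(\tau_k),\quad \Phi^{\rm x}_{k+1,j}=Df(\zeta_k)\Phi_{k,j}, \tag{3c}$$
$$\mathcal R_k\subseteq(\mathcal C-\zeta_k)\cap\tau_k\mathcal B,\quad \mathcal R_T\subseteq\mathcal X_{\rm f}. \tag{3d}$$
Constraints that do not involve $j$ hold for $k=0,\dots,T-1$. We state $\zeta_k\in\mathcal C$ explicitly because the error bound in [1] requires it. The instability proofs of Theorems 3 and 4 do not depend on this constraint.

Feasible plans form a compact set. Let $\mathcal F$ be the set of feasible states, $V(x)$ the optimal cost, and $\kappa(x)$ the set of optimal first inputs $\hat u_0$. We call the origin *unstable* if, with $w=0$, some neighborhood of it is left from arbitrarily small initial states, whichever minimizers are applied.

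## III. Predictions with a free linearization trajectory

Section III-A exposes the hidden input, and Section III-B derives the resulting control law.

### A. The fictitious input

Let $p(\zeta)=f(\zeta)-Df(\zeta)\zeta$ be the intercept of the tangent model at $\zeta$. Given (3a), constraint (3b) is equivalent to
$$\hat x_0=x,\qquad \hat x_{k+1}=Df(\zeta_k)\hat y_k+p(\zeta_k). \tag{4}$$
The term $p(\zeta_k)$ moves the prediction and costs nothing.

**Assumption 2.** The origin is the only $\zeta\in\mathcal C$ with $f(\zeta)=p(\zeta)=0$.

**Proposition 1.** *There is $\rho>0$ such that every $(\zeta,\hat y)$ satisfying (3a) and (4), with all entries at most $\rho$ in modulus, belongs to a feasible plan. The same $\rho$ works if $E$ is scaled down. For small $x$, we have $V(x)\le x^\top Px$, and optimal plans satisfy*
$$\hat y=O(\|x\|),\qquad p(\zeta_k)=O(\|x\|). \tag{5}$$
*Under Assumption 2, they also satisfy $\zeta\to0$ as $x\to0$.*

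*Proof.* Choose $\tau_k=\tau_{\rm f}$ and $\Phi^{\rm u}_{k,j}=K_{\rm f}\Phi^{\rm x}_{k,j}$. At $\zeta=\hat y=0$, the state tube is $\bigoplus_{j<k}A_{\rm cl}^j\Sigma(\tau_{\rm f})\mathcal B\subseteq\vartheta\mathcal X_{\rm f}$. Every tube in (3d) then lies in the interior of its constraint set, and continuity gives $\rho$. Scaling down $E$ only shrinks these tubes.

The choice $\zeta=0$, $\hat u_k=K_{\rm f}\hat x_k$ gives $V(x)\le x^\top Px$. Since $J$ is positive definite in $\hat y$, this bound and (4) imply (5). Any limit of optimal nominal trajectories as $x\to0$ satisfies (3a) and $p(\zeta_k)=0$. Under Assumption 2, backward induction from $z_T=0$ shows that it vanishes. ∎

### B. The first-order control law

**Assumption 3.** For some $d\ge2$, we have $f\in C^d$ and $f(y)=[A,B]y+q(y)+o(\|y\|^d)$, where $q\ne0$ is a homogeneous polynomial map of degree $d$.

Taylor's formula and Euler's identity give
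$$p(\zeta)=-(d-1)q(\zeta)+o(\|\zeta\|^d). \tag{6}$$
A nominal trajectory of size $\|x\|^{1/d}$ therefore barely changes the Jacobians, but creates an input as large as the state.

Let $\mathcal L_T$ be the space of sequences $\delta_k=(\delta^{\rm x}_k,\delta^{\rm u}_k)$, $k<T$, with $\delta^{\rm x}_{k+1}=[A,B]\delta_k$ and $\delta^{\rm x}_T=0$. Define
$$V_0(x)=\inf_{\hat u,\ \delta\in\mathcal L_T}J\quad\text{s.t.}\quad \hat x_0=x,\quad \hat x_{k+1}=A\hat x_k+B\hat u_k-q(\delta_k), \tag{7}$$
and let $\kappa_0(x)$ be its set of optimal first inputs. Rescaling $\delta$ shows that $V_0$ and $\kappa_0$ are positively homogeneous, of degrees two and one. It also shows that they are *unchanged when $q$ is multiplied by any positive number*. Since $\sqrt J$ is a norm, $\sqrt{V_0}$ is Lipschitz.

**Theorem 1.** *Let Assumption 3 hold.*

*(a) As $x\to0$, we have $V(x)\le V_0(x)+o(\|x\|^2)$.*

*(b) Suppose also that Assumption 2 holds and that $q$ has no nonzero root in $\ker[A,B]$. Then $V(x)=V_0(x)+o(\|x\|^2)$. If $x_i\to0$, $x_i/\|x_i\|\to\xi$ and $u_i\in\kappa(x_i)$, then $u_i/\|x_i\|$ is bounded and all its limit points lie in $\kappa_0(\xi)$.*

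*Proof.* Since $V_0$ is continuous and the unit sphere is compact, it suffices to consider sequences $x_i$ as in (b). Put $a_i=(\|x_i\|/(d-1))^{1/d}$.

(a) Fix $(\hat y,\delta)$ feasible for (7) at $\xi$. By controllability, $[A,B]$ is onto. Solving backward in time shows that the equations in (3a) have a surjective derivative at zero, with kernel $\mathcal L_T$. The implicit function theorem thus yields nominal trajectories $\zeta^i=a_i\delta+o(a_i)$.

By (6), $p(\zeta^i_k)/\|x_i\|\to-q(\delta_k)$. With inputs $\|x_i\|\hat u_k$, the solution of (4), divided by $\|x_i\|$, converges to $\hat y$. It is eventually feasible by Proposition 1. Hence $\limsup V(x_i)/\|x_i\|^2\le V_0(\xi)$.

(b) Let $(\zeta^i,\hat y^i)$ be optimal. By Proposition 1, $\hat y^i/\|x_i\|$ is bounded and $\zeta^i\to0$. Suppose that $\zeta^i/a_i$ is unbounded. Along a subsequence on which its norm diverges, $\zeta^i/\|\zeta^i\|$ has a nonzero limit point $\delta\in\mathcal L_T$. By (5) and (6), $q(\delta_k)=0$ for all $k$. But the last nonzero $\delta_k$ lies in $\ker[A,B]$, a contradiction.

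Thus $(\zeta^i/a_i,\hat y^i/\|x_i\|)$ is bounded. By (4) and (6), each limit point is feasible for (7) at $\xi$. By (a), it is optimal. ∎

## IV. Closed-Loop Theoretical Analysis

The controller plans with an actuator that the plant lacks. This section shows when that destroys stability and which penalty restores it.

### A. Matched nonlinearities

The nonlinearity is *matched* if $f(x,u)-Ax\in\operatorname{range}B$ for all $(x,u)$.

**Theorem 2.** *Let the nonlinearity be matched and let Assumption 2 hold. For every horizon and all weights satisfying Assumption 1, the following statements hold on a neighborhood of the origin. This neighborhood does not shrink when $E$ is scaled down.*

*(a) If $f$ is odd, then $\kappa(x)=\{0\}$. The closed loop thus coincides with the uncontrolled plant.*

*(b) If $m=1$, there is $\varsigma\in\{-1,1\}$, independent of $x$, with $\varsigma u\ge0$ for all $u\in\kappa(x)$. If $A$ also has a real eigenvalue $\lambda>1$, the origin is not locally exponentially stable.*

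*Proof.* Choose $N\in\mathbb R^{m\times(n+m)}$ such that $([A,B],N)$ is invertible, and let $\chi(z,\nu)$ be the local inverse of $\zeta\mapsto(f(\zeta),N\zeta)$. Fix $\eta>0$ so small that $\chi(z,\nu)\in\mathcal C\cap\rho\mathcal B$ whenever $\|z\|,\|\nu\|\le\eta$.

Take an optimal plan at a small state $x$, with first input $u$. By Proposition 1, $(\zeta,\hat y)$ is small, and $\zeta_0=\chi(z_1,\nu^\star)$ with $\|\nu^\star\|<\eta$. For $\|\nu\|\le\eta$, define
$$G(\nu)=B^\dagger\big[p(\zeta')+Df(\zeta')(x,0)-\hat x_1\big],\qquad\zeta'=\chi(z_1,\nu).$$
The bracket lies in $\operatorname{range}B$, because $p(\zeta')$, $Df(\zeta')(x,0)-Ax$ and $\hat x_1-Ax$ all do.

Suppose that $G(\nu)=0$. Replacing $\zeta_0$ by $\zeta'$ and $\hat u_0$ by zero preserves (3a) and (4), with all other entries of $(\zeta,\hat y)$ unchanged. The result is feasible by Proposition 1, and its cost is lower by $u^\top Ru$. Hence *any zero of $G$ forces $u=0$*.

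As $x\to0$, the map $G$ converges uniformly to $G_0(\nu)=B^\dagger p(\chi(0,\nu))$. By Assumption 2, $G_0$ vanishes only at zero. None of these estimates changes when $E$ is scaled down.

(a) If $f$ is odd, so are $p$, $\chi$ and $G_0$. Borsuk's theorem states that a continuous odd map from a centered ball in $\mathbb R^m$ to $\mathbb R^m$, with no zero on the boundary, has odd Brouwer degree [14, Thm. 4.1]. The degree is preserved under small uniform perturbations. Thus $G$ has a zero for all small $x$.

(b) Let $\varsigma=-\operatorname{sign}G_0(\eta)$. By (4), $G(\nu^\star)=-B^\dagger\partial_uf(\zeta_0)\,u$, and $B^\dagger\partial_uf(\zeta_0)\to1$. If $\varsigma u<0$, then $G(\nu^\star)$ and $G(\eta)$ have opposite signs. So $G$ has a zero, a contradiction.

Now choose a unit left eigenvector $l$ for $\lambda$ with $\varsigma l^\top B\ge0$. By (5), the undisturbed closed loop satisfies $l^\top x^+\ge\lambda l^\top x-c\|x\|^2$ near zero. Exponential stability would give $\|x(t)\|\le C\alpha$ from $x(0)=\alpha l$, and hence
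$$l^\top x(t)\ge\lambda^t\big(\alpha-cC^2\alpha^2/(\lambda-1)\big).$$
This diverges for small $\alpha>0$, a contradiction. ∎

### B. General nonlinearities

An unmatched fictitious input cannot replace the true input in one step, but it can do so over the horizon.

Let $l^\top A=\lambda l^\top$ with $l\in\mathbb C^n\setminus\{0\}$. We call this mode *removable* if
$$l^\top q(x,u)=\lambda h(x)-h(Ax+Bu) \tag{8}$$
for some complex homogeneous polynomial $h$ of degree $d$. In that case, the coordinate $l^\top x+h(x)$ evolves linearly up to order $d$.

**Theorem 3.** *Let Assumption 3 hold. Fix $Q,R_0\succ0$, set $R=rR_0$, and let $K_{\rm f}$ and $P$ be the corresponding LQR gain and Riccati solution. Suppose that one of the following holds.*

*(a) $A$ has exactly one unstable eigenvalue, counted with multiplicity. It is positive, and its left eigenvector satisfies $l^\top q\not\equiv0$.*

*(b) $A$ has an unstable eigenvalue, and no unstable mode is removable. Moreover, $d$ is odd or $A$ has no real eigenvalue larger than one.*

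*Then there are $T_0,r_0$ such that the origin is unstable for all $T\ge T_0$ and $r\ge r_0$.*

*If instead $A$ is Schur, the origin is locally exponentially stable for all $T$ and all sufficiently large $r$.*

*Proof.* Short nominal excursions, placed at separate times, cancel the predicted unstable modes without any true input. The optimal gain on the relevant states therefore vanishes as $r\to\infty$. The full argument is in Appendix A. ∎

**Remark 1.** For fixed $(A,B)$ and $d$, removability is exceptional. The right-hand sides of (8) form a subspace of codimension at least $m$ among the forms of degree $d$ in $(x,u)$. By controllability, each left eigenspace has dimension at most $m$. The map sending $l$ to $l^\top q$ modulo this subspace is therefore injective for some complex $q$. Considering a nonzero minor, it is injective for all real $q$ outside a proper algebraic set.

### C. Pricing the offset

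A penalty on $\psi$ must be chosen with care, because the linearization error feeds into the offset at the next time step. We construct a measure of $\psi$ that contracts despite this feedback.

Let $\bar\tau$ bound the radii of all feasible plans. Choose $\tau_\circ>0$ and $\beta\in[\vartheta,1)$ such that
$$\mu_i\tau(\tau+\tau_\circ)\le\beta^{T+1}\sigma_i(\tau)\qquad\text{for all }i\text{ and }\tau\in[0,\bar\tau]. \tag{9}$$
This is always possible, since the inequality is strict for $\tau_\circ=0$ and $\beta=1$. Put $\mathcal S_k=(\tau_k+\tau_\circ)\mathcal B$ for $k<T$, and $\mathcal S_T=\operatorname{conv}(\mathcal X_{\rm f}\cup-\mathcal X_{\rm f})$. For a feasible plan, let $s$ be the least nonnegative number with
$$\mathcal Y_k(s):=\psi_k\oplus s\bigoplus_{j<k}\beta^j\Phi_{k,j}\mathcal B\ \subseteq\ s\beta^{k-T-1}\mathcal S_k,\qquad k=0,\dots,T. \tag{10}$$

By (3d), symmetry and convexity,
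$$\bigoplus_{j<k}\Phi_{k,j}\mathcal B\subseteq\mathcal S_k. \tag{11}$$
So (10) holds whenever $\psi_k\in s(\beta^{-1}-1)\mathcal S_k$ for all $k$. Conversely, (10) implies $\psi_k\in s\beta^{-T-1}\mathcal S_k$. Thus $s$ is defined for every feasible plan, and there are plan-independent constants $c_1,c_2>0$ with
$$c_1\|\psi\|_\infty\le s\le c_2\|\psi\|_\infty. \tag{12}$$
Since (10) is a closed condition, the penalized problem below has minimizers.

**Theorem 4.** *(a) For every sufficiently large $\gamma$, the MPC that minimizes $J+\gamma s^4$ subject to (3) is recursively feasible on $\mathcal F$ and robustly satisfies the constraints. There are $C>0$ and $\alpha\in(0,1)$ such that, for all $x(0)\in\mathcal F$,*
$$\|x(t)\|\le C\alpha^t\|x(0)\|+C\sup_{j<t}\|w(j)\|_\infty^{1/2}.$$

*(b) Let $f(x,u)=2x+u+x^2$, with any horizon and any design satisfying Assumption 1. Add to $J$ any nonnegative penalty for which minimizers exist and which is at most $(R/260)\|\psi\|_\infty^4$ for small $\psi$. Then the origin is unstable. In particular, penalties of order $o(\|\psi\|_\infty^4)$ fail.*

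*Proof.* Part (a) rests on the inequality $s^+\le\beta s+\|w\|_\infty$ for the shifted plan, and is proved in Appendix B.

For (b), let $x>0$ be small. Take
$$z_0=x+\sqrt{2x+x^2},\qquad v_0=-2z_0-z_0^2,\qquad\hat u_0=0.$$
Then $z_1=0$ and $\hat x_1=f(x,0)-(x-z_0)^2=0$. Set all later entries of $(\zeta,\hat y)$ to zero. This is feasible by Proposition 1, with $J=Qx^2$ and $\|\psi\|_\infty^4=(64+o(1))x^2$. Every minimizer therefore has $Ru^2\le65Rx^2/260$. Hence $|u|\le x/2$ and $x^+\ge3x/2$. ∎

## V. Examples

The following examples are evaluated analytically. The first two use an Euler step of length $\Delta>0$.

### A. Inverted pendulum

Let $f(\theta,\dot\theta,u)=(\theta+\Delta\dot\theta,\ \dot\theta+\Delta(\sin\theta+u))$, with $|\theta|\le\pi$ on $\mathcal C$. This plant is odd and its nonlinearity is matched. Its intercept $p=(0,\Delta(\sin\theta-\theta\cos\theta))$ vanishes on $\mathcal C$ only for $\theta=0$, and then $f=0$ forces $\dot\theta=u=0$.

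By Theorem 2(a), the controller applies no torque near the upright position. No horizon, weight or reduction of the disturbance bound removes this dead zone.

### B. Cart-pole

With cart mass $m_{\rm c}$, pole mass $m_{\rm p}$, length $L$ and gravity $g_0$, the angle obeys
$$\ddot\theta=\frac{(m_{\rm c}+m_{\rm p})g_0\sin\theta-\cos\theta\,(u+m_{\rm p}L\dot\theta^2\sin\theta)}{L(m_{\rm c}+m_{\rm p}\sin^2\theta)}.$$
Put $\Omega=\sqrt{(m_{\rm c}+m_{\rm p})g_0/(m_{\rm c}L)}$ and let $\Delta\Omega<2$. The four-state model has eigenvalues $1$, $1$ and $1\pm\Delta\Omega$, and its only unstable mode is $l^\top x=\Omega\theta+\dot\theta$.

Here $d=3$, and $l^\top q$ contains the term $-\Delta(m_{\rm p}/m_{\rm c})\theta\dot\theta^2$. With the LQR terminal design, Theorem 3(a) gives instability for all long horizons and large input weights.

### C. Destabilizing a stable plant

For any $\epsilon\neq0$, let
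$$f(x,u)=(x_2+\epsilon x_1^3,\ u+3\epsilon x_1^3),\qquad Q=I,\quad R=0.1.$$
The linearization is nilpotent, the LQR gain is $K_{\rm f}=0$, and $P=\operatorname{diag}(1,2)$. Both $p$ and $q$ vanish only where $x_1=0$, and $\ker[A,B]$ is the $x_1$-axis. The hypotheses of Theorem 1(b) follow.

The first components of $\delta_0,\dots,\delta_{T-1}$ can be chosen freely in $\mathcal L_T$. Thus (7) has an unconstrained free input $\pi_k$ in the direction $(1,3)$. By backward induction, its cost-to-go has the form $x_1^2+cx_2^2$ with $c\ge1$. Minimizing $(x_2+\pi)^2+c(u+3\pi)^2+0.1u^2$ gives
$$u=kx_2,\qquad k=\frac{3}{1.9+0.1/c}\ge\frac32 .$$
The actual closed loop is $x^+=(x_2,kx_2)+o(\|x\|)$, which is unstable by the argument in step 4 of Appendix A. This holds for every horizon and every $\epsilon\ne0$. For $\epsilon=0$, small states reach the origin in two steps.

## VI. Conclusion

An unpriced choice of linearization lets the optimizer use curvature as an input. We identified the resulting first-order law under nondegeneracy conditions, and showed that it can switch off the true input or destabilize a stable plant. A quartic penalty restores ISS without reducing the feasible set, and this order cannot be raised in general.

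The analysis concerns exact minimizers. It does not describe truncated sequential convex programming, and we have not shown that the bilinear conditions (10) preserve the structure used by fast solvers.

## Appendix

### A. Proof of Theorem 3

Write $P_r$ for the Riccati solution. If $A$ is Schur, $P_r$ is bounded by the cost matrix of the zero input. Proposition 1 then gives $\|u\|\le cr^{-1/2}\|x\|$ near zero, with $c$ independent of $r$ and $T$. For large $r$, a quadratic Lyapunov function of $A$ proves local exponential stability.

The instability proof has four steps. Let $\Pi$ be the spectral projection onto the unstable subspace $\mathcal U$, and let $A_{\rm u}=A|_{\mathcal U}$. Extend the sequences in $\mathcal L=\bigcup_T\mathcal L_T$ by zero, and define
$$g(\delta)=\sum_{k\ge0}A_{\rm u}^{-1-k}\Pi q(\delta_k).$$
In (7), the choice $\hat u=0$ gives
$$\Pi\hat x_T=A_{\rm u}^T\big(\Pi x-g(\delta)\big). \tag{13}$$

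**1)** *For some $T_0$, the set $g(\mathcal L_{T_0})$ contains a set $\mathcal N$, which is a closed half-line in case (a) and equals $\mathcal U$ in case (b).*

In case (a), the left shift $\delta'$ of $\delta$ satisfies $A_{\rm u}g(\delta)=\Pi q(\delta_0)+g(\delta')$. By controllability, $\delta_0$ is arbitrary. So $g\equiv0$ would imply $l^\top q\equiv0$. Scaling a sequence with $g(\delta)\neq0$ gives the half-line.

In case (b), call $\delta\in\mathcal L$ a *loop* if $\delta_0^{\rm x}=0$. Loops admit three operations:

- A delay by $j$ steps multiplies $g$ by $A_{\rm u}^{-j}$.
- Scaling by $c^{1/d}$, with $c\ge0$, multiplies $g$ by $c$.
- Adding loops with disjoint time supports adds their values of $g$.

For every loop $\delta$, some loop has the value $-g(\delta)$. If $d$ is odd, take $-\delta$. Otherwise, we argue as in the theory of positive controls [16]. For an eigenvalue $\lambda$ of $A_{\rm u}$, which is not positive, $\lambda^N$ is positive for at most one prime $N$. Choose a prime $N$ exceeding the length of $\delta$ such that $M=A_{\rm u}^{-N}$ has no positive eigenvalue.

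The characteristic polynomial of $M$ is then positive on $[0,\infty)$. By Pólya's theorem [15, Thm. 56], multiplying such a polynomial in $\xi$ by a large power of $1+\xi$ makes all its coefficients positive. The Cayley–Hamilton theorem now gives a finite sum $-I=\sum_{j\ge1}c_jM^j$ with $c_j\ge0$. The three operations produce the required loop.

Among the subspaces consisting of values of $g$ on loops of bounded length, choose one of maximal dimension. Call it $\mathcal W$, with length bound $T_0$. For any loop $\delta$ and $j\ge T_0$, the space $\mathcal W+\mathbb R A_{\rm u}^{-j}g(\delta)$ is of the same kind. Hence $\mathcal W$ contains the span of all these vectors $A_{\rm u}^{-j}g(\delta)$.

This span is invariant under $A_{\rm u}^{-1}$. If it were a proper subspace of $\mathcal U$, it would be annihilated by a left eigenvector $l$ of an unstable eigenvalue $\lambda$. Then
$$\sum_k\lambda^{-1-k}l^\top q(\delta_k)=0\quad\text{for every loop }\delta. \tag{14}$$

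We now use the usual construction of a lossless storage function. Fix a linear deadbeat feedback, and let $h(x)$ be the sum in (14) along its trajectory from $x$. This is a homogeneous polynomial of degree $d$. Compare two loops that first steer from zero to $x$ in the same way. One then applies the deadbeat feedback, and the other applies $u$ before doing so. Subtracting their identities (14) gives
$$h(x)=\lambda^{-1}l^\top q(x,u)+\lambda^{-1}h(Ax+Bu).$$
This is (8), a contradiction. Hence $\mathcal W=\mathcal U$.

**2)** *As $r\to\infty$, $P_r/r$ decreases to a matrix $S$ that vanishes on $\ker\Pi$.*

This is a form of null controllability with vanishing energy [17], and we include a proof. The matrix $P_r/r$ is the optimal cost for the weights $(Q/r,R_0)$, so it decreases to some $S\succeq0$. Put $H=R_0+B^\top SB$ and $K=-H^{-1}B^\top SA$. The limiting Riccati equation is
$$S=A^\top SA-K^\top HK=K^\top R_0K+(A+BK)^\top S(A+BK).$$
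The second form shows that $\ker S$ is $A$-invariant.

If $\ker\Pi\not\subseteq\ker S$, the map induced by $A$ modulo $\ker S$ has an eigenvalue with $|\lambda|\le1$. Thus $SAe=\lambda Se$ for some complex $e$ with $Se\ne0$. The first form gives $(|\lambda|^2-1)e^*Se=e^*K^\top HKe$, so $|\lambda|=1$ and $Ke=0$. It follows that $B^\top Se=0$ and $Se=\lambda A^\top Se$, contradicting controllability.

**3)** *The gain is small on $\mathcal D=\{x:\Pi x\in\mathcal N\}$.*

Let $V_0^{T,r}$ denote the value of (7). For $T\ge T_0$, appending LQR steps with $\delta_k=0$ gives $V_0^{T,r}\le V_0^{T_0,r}$. The continuous functions $V_0^{T_0,r}/r$ are nonincreasing in $r$. By (13) and steps 1 and 2, they tend to zero on $\mathcal D$. By Dini's theorem, the convergence is uniform on its unit sphere.

Since $ru^\top R_0u\le V(x)$, Theorem 1(a) gives the following. For each $\eta>0$ there is $r_0$ such that, for $r\ge r_0$ and $T\ge T_0$, all sufficiently small $x\in\mathcal D$ and all $u\in\kappa(x)$ satisfy $\|u\|\le\eta\|x\|$.

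**4)** *Trajectories escape along a cone.*

Choose norms $|\cdot|$ and constants $1<b<a$ such that $|A\xi|\ge a|\xi|$ on $\mathcal U$ and $|A\xi|\le b|\xi|$ on $\ker\Pi$. Consider the cone
$$\{x\in\mathcal D:\ |(I-\Pi)x|\le|\Pi x|\}.$$
For $\eta$ small and $x$ small in this cone, both spectral components of $x^+-Ax$ have norm at most $\frac{a-b}2|\Pi x|$. Therefore
$$|\Pi x^+|\ge\tfrac{a+b}2|\Pi x|\ge|(I-\Pi)x^+|.$$
In case (a), $\Pi x^+$ also stays on the half-line $\mathcal N$, because $\lambda\ge a>\frac{a-b}2$. Every nonzero trajectory starting in the cone thus remains in it and grows geometrically, until it leaves a fixed neighborhood of the origin. ∎

### B. Proof of Theorem 4(a)

We construct a candidate, show that it contracts $s$, and derive a Lyapunov inequality. The symbol $c$ denotes constants independent of $\gamma$, $x$ and $w$, which may change from line to line. Take an optimal plan at $x$ with first input $u$. Put $x^+=f(x,u)+Ew$ and $\omega=\|w\|_\infty$.

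**1)** We use the shifted candidate of [1]. Let $\bar w=\Sigma(\tau_0)^{-1}(x^+-\hat x_1)$. By (2),
$$|\bar w_i|\le\big(\mu_i\|\psi_0\|_\infty^2+\varepsilon_i\omega\big)/\sigma_i(\tau_0).$$
Constraints (3d) and (10) give $\|\psi_0\|_\infty^2\le s\beta^{-T-1}\tau_0(\tau_0+\tau_\circ)$. Using (3d), (9) and (12), respectively, we obtain
$$\|\bar w\|_\infty\le1,\qquad\|\bar w\|_\infty\le s+\omega,\qquad\|\bar w\|_\infty\le cs^2+\omega. \tag{15}$$

Extend the plan by one step, using $\zeta_T=0$, $\tau_T=\tau_{\rm f}$, $\psi_T^{\rm u}=K_{\rm f}\psi_T^{\rm x}$ and $\Phi^{\rm u}_{T,j}=K_{\rm f}\Phi^{\rm x}_{T,j}$. Then set
$$\bar\zeta_k=\zeta_{k+1},\quad\bar\tau_k=\tau_{k+1},\quad\bar\Phi_{k,j}=\Phi_{k+1,j+1},\quad\bar\psi_k=\psi_{k+1}+\Phi_{k+1,0}\bar w.$$
This plan satisfies (3a)–(3c) at $x^+$. Since $\bar w\in\mathcal B$, its $k$th tube lies in the $(k+1)$th tube of the extended plan. Together with Assumption 1, this gives (3d). Recursive feasibility and constraint satisfaction follow.

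**2)** We show that the candidate satisfies (10) with $\bar s=\beta s+\omega$. We have $\|\bar w\|_\infty\le s+\omega$, and $\bar s\beta^{j-1}\le s\beta^j+\omega$ for $j\ge1$. Hence, by (10) and (11),
$$\bar{\mathcal Y}_k(\bar s)\subseteq\mathcal Y_{k+1}(s)\oplus\omega\bigoplus_{j\le k}\Phi_{k+1,j}\mathcal B\subseteq(s\beta^{k-T}+\omega)\mathcal S_{k+1}\subseteq\bar s\beta^{k-T-1}\mathcal S_{k+1}.$$
For $k\le T-2$, this is the required inclusion.

For $k=T-1$, the same calculation on the state components gives $\bar{\mathcal Y}^{\rm x}_{T-1}(\bar s)\subseteq\bar s\beta^{-2}\mathcal S_T$. This suffices, because $(I,K_{\rm f})\mathcal S_T\subseteq\tau_{\rm f}\mathcal B$.

For $k=T$, symmetry and convexity extend the invariance condition of Assumption 1 to $\mathcal S_T$. Since $\vartheta\le\beta$,
$$\bar{\mathcal Y}_T(\bar s)=A_{\rm cl}\bar{\mathcal Y}^{\rm x}_{T-1}(\bar s)\oplus\bar s\beta^{T-1}\Sigma(\tau_{\rm f})\mathcal B\subseteq\bar s\beta^{-2}\vartheta\mathcal S_T\subseteq\bar s\beta^{-1}\mathcal S_T .$$

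**3)** Let $W$ be the optimal penalized cost. By Assumption 1, the extended and shifted prediction has cost at most $J-\ell(x,u)$. The candidate prediction differs from it by $O(\|\bar w\|_\infty)$. Since $\sqrt J$ is a norm and $J,s,\omega$ are bounded, (15) gives
$$\bar J\le J-\ell(x,u)+c\big(\sqrt J\,s^2+s^4+\omega\big),\qquad\bar s^4\le\beta^4s^4+c\omega.$$
For large $\gamma\ge1$, half of the decrease $\gamma(1-\beta^4)s^4$ absorbs the term $cs^4$. Applying Young's inequality with the other half yields
$$W(x^+)-W(x)\le-\ell(x,u)+cJ/\gamma+c\gamma\omega. \tag{16}$$

Near the origin, the plan with $\zeta=0$ and $\hat u_k=K_{\rm f}\hat x_k$ is feasible. By (12), it gives
$$x^\top Qx\le J\le W(x)\le c\big(\|x\|^2+\gamma\|x\|^4\big). \tag{17}$$
After enlarging $c$, this holds on all of $\mathcal F$, since $J$ and $s$ are bounded independently of $\gamma$. The same boundedness gives
$$J/\gamma\le c\min\big\{\gamma^{-1},\ \gamma^{-1}\|x\|^2+\|x\|^4\big\}\le2c\gamma^{-1/2}\|x\|^2.$$

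For sufficiently large $\gamma$, (16) therefore becomes
$$W(x^+)-W(x)\le-\tfrac12x^\top Qx+c\gamma\omega.$$
For fixed $\gamma$, (17) bounds $W$ above and below by multiples of $\|x\|^2$ on the bounded set $\mathcal F$. Thus $W(x^+)\le\alpha^2W(x)+c\gamma\omega$ for some $\alpha\in(0,1)$. Iterating and taking square roots proves the claim. ∎
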